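# The Price of Rotation-invariance: Dimension Bounds beyond Sign-rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rotation-invariant kernel that represents a function $f$ on a finite Abelian group represents all translates of $f$ as well. Doliwa, Kallweit, and Simon used this fact to bound the dimension of such kernels from below by the sign-rank of the family of translates. We show that this reduction can miss almost the entire dimension. For every large $N$, there is a function on $\mathbb{Z}_N$ whose translates are half-spaces in dimension $N^{o(1)}$, although every rotation-invariant kernel that represents it has dimension $N^{\Omega(1)}$. For a second function, the two dimensions are $(\log N)^{O(1)}$ and $2^{\Omega(\sqrt{\log N})}$. The method also yields a Boolean function on $n$ variables that has a reflection-invariant representation of dimension $2^{O(\sqrt n)}$, but whose margin remains doubly exponentially small up to dimension $2^{\Omega(n)}$.

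## 1 Introduction

Lower bounds on the dimension of a linear arrangement, starting with the one of Forster [6], usually concern a family of functions. Doliwa, Kallweit, and Simon [5] obtained bounds for a single function $f$ by restricting the kernel. They call a kernel on a finite Abelian group *rotation-invariant* if it depends only on the difference of its arguments. Let $d_{rot}(f)$ be the smallest dimension of such a kernel that represents $f$. Let $d_{orb}(f)$ be the smallest dimension of an arbitrary arrangement that represents all translates of $f$. The argument in [5] consists of two inequalities:

$$d_{rot}(f)\ \ge\ d_{orb}(f)\ \ge\ \|\hat f\|_\infty^{-1}. \qquad (1)$$

The second one is Forster's bound. The first one is the step that [5] singles out as its basic idea, and we ask how much it loses. Put differently: if a class of targets is closed under translation, may we assume that a good feature space respects this symmetry?

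For the margin, the answer is yes, by averaging; see Section 2.1 and, for the Boolean cube, Chattopadhyay and Mande [3]. For symmetric Boolean functions, the logarithms of the two dimensions agree up to polylogarithmic factors, by the work of Hatami and Qian [10]. Some gaps are known. The indicator of a point of the $n$-cube has $d_{orb}\le 3$ and $d_{rot}\ge n$. Göös, Harms, Imbach, and Sokolov [7] showed that $d_{orb}$ is bounded even for Hamming spheres of any fixed radius. In these examples, $d_{rot}$ is still polylogarithmic in the order of the group.

Our main result (Theorem 12) is that, for every large $N$, some $f:\mathbb{Z}_N\to\{-1,1\}$ satisfies

$$d_{orb}(f)\le 2^{O(\sqrt{\log N\log\log N})}\qquad\text{and}\qquad d_{rot}(f)\ge N^{\Omega(1)}.$$

Since $d_{rot}(f)\le N$ for every $f$, the lower bound is optimal up to a power. In matrix language, a circulant sign pattern can be realized in rank $N^{o(1)}$ while all its circulant realizations have polynomial rank. We know of no published example of this kind over any Abelian group. The same phenomenon occurs in $\mathbb{F}_p^n$ for large $p$ (Theorem 15). A variant on $\mathbb{Z}_N$ has polylogarithmic $d_{orb}$ and exponentially larger $d_{rot}$ (Theorem 13).

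These lower bounds cannot pass through sign-rank, so we use the magnitude of the decision function instead. One part of the input forces this magnitude to double many times. A second part determines which portion of the first part is relevant. The features of an invariant kernel are characters, and a combination of few characters cannot decay much when the second part is changed. Starting at the maximum of the decision function, we can therefore reach a larger value, which is absurd. An unrestricted arrangement escapes this argument by using real exponentials.

The doubling argument also applies to the Boolean cube. There it shows that dimension and margin of reflection-invariant kernels can be almost completely incompatible (Theorem 16).

Several ingredients have predecessors:

- Forcing growth level by level goes back to Beigel [1]. Podolskii [14] obtained super-exponential weights for polynomials whose degree is a small power of $n$. Sherstov [16] obtained exponential weights for linear degree by matching moments. We need doubly exponential growth at linear degree, and obtain it from random flows in an expander.
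- Our masks generalize the selector construction of Krause and Pudlák [11].
- Section 3.2 is a discrete inequality of Turán–Nazarov type [13]. Its induction is related to the partial identification of Wigderson and Yehudayoff [17].
- Real exponentials simulate maxima in the work of Hansen and Podolskii [8]. Lemma 2 is close to the treatment of equality queries in [9].

Section 2 fixes the notation. Section 3 proves a general lower bound. We apply it to cyclic groups in Section 4, and to vector spaces, including the Boolean cube, in Section 5. Section 6 lists what remains open.

## 2 Definitions and Notations

Logarithms are binary. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Unless stated otherwise, elements of $\mathbb{Z}_q$ are identified with $0,\dots,q-1$.

### 2.1 Kernels, Sparsity, and the Orbit

Let $D$ be a finite Abelian group. The *sparsity* $\mathrm{sp}(P)$ of $P:D\to\mathbb{C}$ is the number of its non-zero Fourier coefficients. Fixing some coordinates in a product of groups does not increase the sparsity. A real function $P$ *sign-represents* $f:D\to\{-1,1\}$ if $f(x)P(x)>0$ for all $x$.

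A kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ is *rotation-invariant* if $K(x+a,y+a)=K(x,y)$ for all $x,y,a$. For $D=\mathbb{Z}_2^n$, it is also called *reflection-invariant*. Its *dimension* is the rank of the matrix $K$. It *represents* $f$ if some decision function $P(x)=\langle w,\Phi(x)\rangle$ sign-represents $f$. The *margin* of this representation is $\min_x |P(x)|/(\|w\|\,\|\Phi(x)\|)$.

**Lemma 1** *The number $d_{rot}(f)$ is the smallest sparsity of a function that sign-represents $f$. A decision function $P$ that sign-represents $f$ and comes from a rotation-invariant kernel of dimension $s$ has sparsity at most $s$ and margin at most $\min|P|/\max|P|$.*

**Proof:** The characters are eigenvectors of $K$, and exactly $s$ of them have a non-zero eigenvalue. They span the column space of $K$, which contains every decision function. The norm $\|\Phi(x)\|$ does not depend on $x$, so Cauchy–Schwarz gives $\|w\|\,\|\Phi(x)\|\ge\max|P|$.

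Conversely, let $P$ be real with Fourier support $\Gamma$. Then $\Gamma$ is closed under conjugation. Thus $K(x,y)=\sum_{\chi\in\Gamma}\chi(x-y)$ is a real kernel of dimension $|\Gamma|$ whose column space contains $P$. ∎

On the cube, $d_{rot}(f)$ is therefore the number of monomials in a polynomial threshold representation, as studied by Bruck [2].

The *dimension complexity*, or *sign-rank*, $\mathrm{dc}(A)$ of a sign matrix $A$ is the smallest rank of a real matrix $B$ with $A_{x,y}B_{x,y}>0$ for all $x,y$. We have

$$d_{orb}(f)=\mathrm{dc}\big((f(x-y))_{x,y\in D}\big).$$

The matrix $(P(x-y))$ has rank $\mathrm{sp}(P)$, which gives the first inequality in (1).

For comparison, we recall why invariance costs no margin. Suppose that unit vectors satisfy $f(x-y)\langle u_x,v_y\rangle\ge\mu$ for all $x,y$. Then $\Phi(x)=|D|^{-1/2}(u_{x+y})_{y\in D}$ defines a rotation-invariant kernel, and $w=|D|^{-1/2}(v_y)_{y\in D}$ achieves margin at least $\mu$ for $f$.

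### 2.2 Tools

**Lemma 2** *Let $J_1,\dots,J_a$ be a partition of $\mathbb{Z}$ into intervals, and let $\xi,\eta$ be integer-valued functions. Let $A,A^{(1)},\dots,A^{(a)}$ be sign matrices such that $A_{x,y}=A^{(i)}_{x,y}$ whenever $\xi(x)-\eta(y)\in J_i$. Then $\mathrm{dc}(A)\le\sum_i\mathrm{dc}(A^{(i)})$.*

**Proof:** Number the intervals from left to right, and let $b_i$ be the half-integer between $J_i$ and $J_{i+1}$. Define affine functions by $\phi_1=0$ and $\phi_{i+1}(z)=\phi_i(z)+z-b_i$. For $z\in J_i$, the value $\phi_i(z)$ is strictly larger than all the others. Let $B^{(i)}$ be a realization of $A^{(i)}$ of minimum rank. For large $\rho$, the matrix with entries

$$\sum_i\rho^{\phi_i(\xi(x)-\eta(y))}B^{(i)}_{x,y}$$

realizes $A$. Its $i$-th summand arises from $B^{(i)}$ by scaling rows and columns. ∎

A real function on a product set $\Sigma^n$ has *order at most $t$* if it is a sum of functions each of which depends on at most $t$ coordinates.

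**Lemma 3** *Let $P:\Sigma^n\to\mathbb{R}$ have order at most $t$, and fix $z\in\Sigma^n$. Let $y|S$ denote the word that agrees with $y$ on $S$ and with $z$ elsewhere. Then*

$$P(y)=\sum_{|S|\le t}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(y|S').$$

*The sum has at most $3^n$ terms.*

**Proof:** Without the restriction $|S|\le t$, this is Möbius inversion. The inner sum vanishes for a function that ignores some coordinate in $S$. Hence it vanishes for $P$ when $|S|>t$. ∎

We also use two standard facts.

**Codes.** For every $b\ge1$, there is a binary linear code of length $8b$, dimension $b$, and minimum distance at least $2b$. Indeed, by Hoeffding's inequality, a random generator matrix fails with probability at most $2^be^{-b}<1$.

**Expanders.** There is an integer $\kappa$ such that, for every $m\ge2$, some loopless multigraph on $m$ vertices has maximum degree at most $\kappa$ and the following property: at least $|S|$ edges leave each set $S$ of at most $m/2$ vertices. (Take bounded-degree edge expanders, as stated for instance in [4], and repeat each edge a constant number of times.) We fix $\kappa$ and put $\delta=1/(6\kappa)$.

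## 3 A General Lower Bound

Throughout this section, $m\ge3\kappa$ and $\Delta\ge1$ are integers, and

$$t=\lfloor m/(3\kappa)\rfloor,\qquad T=4m\cdot3^{(\kappa+1)m},\qquad V=\kappa T+1,\qquad W=mV+2 .$$

Note that $V=2^{O(m)}$. We use the alphabet

$$\Sigma=\{0,\dots,m\}\times\{1,\dots,\Delta\}\times\{-V,\dots,V\}.$$

The components of a letter $(c,j,v)$ are its *colour*, *level*, and *value*.

### 3.1 Forcing Growth

For a colour $c$ and a word $y=((c_i,j_i,v_i))_{i\le m}\in\Sigma^m$, define

$$H_c(y)=1+\sum_{i:\,c_i=c}W^{j_i}v_i,\qquad h_c(y)=\mathrm{sign}\,H_c(y).$$

Since $H_c\equiv1 \pmod W$, it never vanishes. Suppose that $j$ is the highest level among the letters of colour $c$, and that the values of these letters on level $j$ sum to $\pm1$. Then $h_c(y)$ equals this sum, because the other terms contribute at most $1+mVW^{j-1}<W^j$ in absolute value.

**Lemma 4** *Let $P:\Sigma^m\to\mathbb{R}$ have order at most $t$ and sign-represent $h_c$. If $y$ contains no letter of colour $c$, then*

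$$|P(y)|\le2^{-\Delta}\max|P| .$$

**Proof:** For $0\le j\le\Delta$, let $M_j$ be the maximum of $|P|$ over the words in which no letter of colour $c$ has a level above $j$. It suffices to show $M_j\le M_{j+1}/2$ for $j<\Delta$. Fix a word $y$ that attains $M_j$.

Take an expander with vertex set $\{1,\dots,m\}$ and edge set $E$, and orient its edges arbitrarily. For $B\subseteq E$, define a random word $Y^B$ as follows. Delete the edges in $B$. Send an independent uniform amount of flow from $\{1,\dots,T\}$ along each remaining edge. If vertex $i$ has become isolated, put $Y^B_i=y_i$. Otherwise put $Y^B_i=(c,j+1,v_i)$, where $v_i$ is the net inflow at $i$. The new values sum to zero. Let

$$Q(B)=\mathbb{E}\,P(Y^B).$$

Then $Q(E)=P(y)$. The joint distribution of any $t$ letters of $Y^B$ depends on the status of at most $\kappa t$ edges. Thus $Q$, viewed as a function on $\{0,1\}^E$, has order at most $\kappa t$. Lemma 3 with reference point $B=\emptyset$ gives

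$$|P(y)|\le3^{\kappa m}\max_{|B|\le\kappa t}|Q(B)| . \qquad (2)$$

Fix $B$ with $|B|\le\kappa t$. The remaining graph has a component $C$ with more than $t$ vertices. Otherwise, expansion applied to all components would give $|B|\ge m/2>\kappa t$. Choose $i_0\in C$. It is not isolated, since $t\ge1$. Let $Y^+$ and $Y^-$ arise from $Y^B$ by adding $1$ and $-1$, respectively, to the value at $i_0$. Then $h_c(Y^\pm)=\pm1$ always, and hence

$$\mathbb{E}\,P(Y^-)<0<\mathbb{E}\,P(Y^+). \qquad (3)$$

We claim that, on any set $S$ of at most $t$ positions, the distributions of $Y^\pm$ and $Y^B$ have total variation distance at most $m/T$. This is trivial if $i_0\notin S$. Otherwise choose $i_1\in C\setminus S$ and a simple path from $i_1$ to $i_0$ in the remaining graph. Pushing $\pm1$ unit of flow along the path changes only the inflows at $i_0$ and $i_1$. On $S$, it therefore turns $Y^B$ into $Y^\pm$. It shifts fewer than $m$ independent uniform variables by one, which changes their joint distribution by at most $m/T$. This proves the claim.

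Now restrict $P$ to the words that occur in the definition of $M_{j+1}$. They form a product set containing $Y^B$ and $Y^\pm$. By Lemma 3, the restriction is a sum of at most $3^m$ functions, each bounded by $M_{j+1}$ and dependent on at most $t$ positions. The claim yields

$$|\mathbb{E}\,P(Y^\pm)-Q(B)|\le 3^m\cdot\frac{2m}{T}\cdot M_{j+1}.$$

By (3), the right-hand side also bounds $|Q(B)|$. Inserting this in (2) and using the definition of $T$, we get $M_j\le M_{j+1}/2$. ∎

### 3.2 Sparse Functions on Arcs

Let $R\ge2$ be an integer, and let $X=\mathbb{Z}_{q_1}\times\dots\times\mathbb{Z}_{q_k}$ with $2R\le q_i\le q$. Let $A_i\subseteq\mathbb{Z}_{q_i}$ contain $R$ consecutive residues. Put $\Lambda=q^{R+1}$.

**Lemma 5** *Let $P:X\to\mathbb{C}$ satisfy $\mathrm{sp}(P)<R^k$. Suppose that $|P(x)|\le\varepsilon$ whenever $x_i\in A_i$ for at least one $i$. Then $\max|P|\le\Lambda^k\varepsilon$.*

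**Proof:** We use induction on $k$. For $k=0$, the sparsity assumption means $P=0$. For $k\ge1$, write

$$P(x_1,x')=\sum_\zeta\zeta^{x_1}P_\zeta(x'),$$

where $\zeta$ ranges over the $q_1$-th roots of unity. Call $\zeta$ *light* if $\mathrm{sp}(P_\zeta)<R^{k-1}$, and *heavy* otherwise. There are fewer than $R$ heavy roots.

The number $P_\zeta(x')$ is the average of $\zeta^{-x_1}P(x_1,x')$ over $x_1$. So $P_\zeta$ inherits the bound $\varepsilon$ whenever a coordinate of $x'$ lies in its set $A_i$. By induction, $|P_\zeta|\le\Lambda^{k-1}\varepsilon$ for light $\zeta$.

Fix $x'$, and let $G(x_1)$ be the sum of the heavy terms. On $A_1$, we have

$$|G|\le\varepsilon+q\Lambda^{k-1}\varepsilon\le2q\Lambda^{k-1}\varepsilon .$$

For heavy $\zeta$, expand

$$\prod_{\zeta'\ne\zeta,\ \zeta'\text{ heavy}}\frac{Z-\zeta'}{\zeta-\zeta'}=\sum_{l\le R-2}a_lZ^l .$$

Distinct roots have distance at least $4/q$, so $\sum_l|a_l|\le(q/2)^{R-2}$. If $x_0,\dots,x_0+R-1$ lie in $A_1$, then $\sum_la_lG(x_0+l)=\zeta^{x_0}P_\zeta(x')$. Hence $|P_\zeta|\le q^R\Lambda^{k-1}\varepsilon$ for heavy and light roots alike. Summing over at most $q$ roots completes the induction. ∎

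**Corollary 6** *Let $1\le r\le k$ and $\mathrm{sp}(P)<R^r$. Then there is an $x\in X$ such that $x_i\notin A_i$ for fewer than $r$ indices $i$, and $|P(x)|\ge\Lambda^{-k^2}\max|P|$.*

**Proof:** Start at a point where $|P|$ is maximal. As long as at least $r$ coordinates lie outside their sets $A_i$, choose $r$ of them, fix all other coordinates, and apply Lemma 5. This gives a point with fewer coordinates outside, and $|P|$ decreases by a factor of at most $\Lambda^r$. There are at most $k$ such steps. ∎

### 3.3 Masks

Lemma 4 concerns order, whereas Lemma 1 concerns sparsity. To connect them, we encode letters by group elements in such a way that a fixed character rarely sees the letter.

**Definition 7** A *mask of strength $\theta$* consists of finite Abelian groups $U$ and $G$, a map $\lambda:U\times G\to\Sigma\cup\{\bot\}$, and the following distributions:

- a distribution of *keys* $u\in U$;
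- for every key $u$ in its support and every $\sigma\in\Sigma$, a distribution $\nu_{u,\sigma}$ on $\{g:\lambda(u,g)=\sigma\}$.

We require that, for every character $\chi$ of $G$, the function $\sigma\mapsto\mathbb{E}_{\nu_{u,\sigma}}\chi$ is non-constant with probability at most $1/\theta$ over the key.

Given $m$ masks, let $Y=\prod_{i=1}^m(U_i\times G_i)$. For $z\in Y$, let $\lambda(z)$ be the word obtained by applying the $i$-th mask to the $i$-th component.

**Lemma 8** *Let all masks have strength $\theta\ge2^{1/\delta}$, and let $X$ be any finite Abelian group. Let $P:X\times Y\to\mathbb{R}$ satisfy $\mathrm{sp}(P)<\theta^{\delta m}$. Then there is a function $\bar P:X\times\Sigma^m\to\mathbb{R}$ such that:*

1. *$\bar P(x,y)$ is an average of values $P(x,z)$ with $\lambda(z)=y$;*
2. *$\bar P(x,\cdot)$ has order at most $t$ for every $x$;*
3. *$\mathrm{sp}(\bar P(\cdot,y))\le\mathrm{sp}(P)$ for every $y$.*

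**Proof:** Choose independent keys $u_1,\dots,u_m$. Let $\bar P(x,y)$ be the mean of $P(x,(u_i,g_i)_i)$ for independent $g_i\sim\nu_{u_i,y_i}$. This operation turns a character of $X\times Y$ into a character of $X$ multiplied by a product $\prod_i\psi_i(y_i)$. So statements 1 and 3 hold for all keys.

The factors $\psi_i$ are non-constant independently, each with probability at most $1/\theta$. Since $t+1>2\delta m$, more than $t$ of them are non-constant with probability at most

$$2^m\theta^{-2\delta m}\le\theta^{-\delta m}.$$

By a union bound, there are keys for which this happens to no character in the Fourier support of $P$. Taking real parts gives statement 2. ∎

### 3.4 The Construction

Let $X$ be as in Section 3.2, with $k=8r$ and $2^r\ge m+1$. Fix words $w_0,\dots,w_m\in\{0,1\}^k$ at pairwise distance at least $2r$. For $x\in X$, put $\beta_i(x)=0$ if $x_i<R$, and $\beta_i(x)=1$ otherwise. Let $c(x)$ be the least index of a word $w_c$ nearest to $\beta(x)$. Given $m$ masks, define

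$$F_c(z)=\begin{cases}h_c(\lambda(z))&\text{if }\lambda(z)\in\Sigma^m,\\ 1&\text{otherwise,}\end{cases}\qquad\qquad F(x,z)=F_{c(x)}(z). \qquad (4)$$

**Theorem 9** *Suppose that the masks have strength $\theta\ge2^{1/\delta}$ and that $\Delta>k^2(R+1)\log q$. Then*

$$d_{rot}(F)\ge\min\{\theta^{\delta m},R^r\}\qquad\text{and}\qquad d_{orb}(F)\le4^k\max_cd_{orb}(F_c).$$

*If no mask takes the value $\bot$, then $d_{orb}(F_c)\le d_{rot}(F_c)\le\sum_i|U_i||G_i|$.*

**Proof:** Suppose that $P$ sign-represents $F$ and has sparsity below both $\theta^{\delta m}$ and $R^r$. Take $\bar P$ from Lemma 8. For every $x$, the function $\bar P(x,\cdot)$ sign-represents $h_{c(x)}$. Let $M>0$ be the maximum of $|\bar P|$, attained at $(x^*,y^*)$.

The word $y^*$ has $m$ letters, so one of the $m+1$ colours, say $c$, is missing from it. Let $A_i$ be the set of residues on which $\beta_i$ equals the $i$-th bit of $w_c$. Corollary 6, applied to $\bar P(\cdot,y^*)$, provides an $x$ such that $\beta(x)$ has distance less than $r$ from $w_c$ and

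$$|\bar P(x,y^*)|\ge\Lambda^{-k^2}M .$$

In particular, $c(x)=c$. Lemma 4, applied to $\bar P(x,\cdot)$, now gives

$$|\bar P(x,y^*)|\le2^{-\Delta}M .$$

This is a contradiction, since $2^\Delta>\Lambda^{k^2}$.

For the upper bound, consider the matrix with entries $F(x-x',z-z')$. The bit $\beta_i(x-x')$ is determined by which of the intervals

$$(-\infty,R-q_i),\qquad[R-q_i,0),\qquad[0,R),\qquad[R,\infty)$$

contains the integer $x_i-x_i'$. Apply Lemma 2 for $i=1,\dots,k$ in turn. This leaves $4^k$ matrices, each of the form $(F_c(z-z'))$ with repeated rows and columns.

Finally, if $\bot$ does not occur, then $H_c\circ\lambda$ sign-represents $F_c$. It is a sum of $m$ functions, the $i$-th of which depends only on the component in $U_i\times G_i$. ∎

## 4 Rotation-invariant Kernels on Cyclic Groups

We shall build $X\times Y$ from groups of distinct prime orders, so that it is cyclic. Section 4.1 shows how to pass from these special orders to all orders. Sections 4.2 and 4.3 supply two kinds of masks.

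### 4.1 Changing the Order of the Group

The weights in the next proof are a discrete version of trigonometric B-splines [15].

**Lemma 10** *Let $F:\mathbb{Z}_M\to\{-1,1\}$ with $M\ge2$, and let $N\ge3M^2$. Define $f$ on $\mathbb{Z}_N$ by $f(z)=F(z\bmod M)$ for $0\le z<N$. Then*

$$d_{rot}(f)\ge d_{rot}(F)\qquad\text{and}\qquad d_{orb}(f)\le2\,d_{orb}(F).$$

**Proof:** The entry $f(x-y)$ equals $F(x-y)$ if $x\ge y$, and $F(x-y+N)$ otherwise. The second inequality thus follows from Lemma 2.

For the first one, suppose that $P(z)=\sum_{j=1}^sc_j\zeta_j^z$ sign-represents $f$, where $|\zeta_j|=1$ and $s<d_{rot}(F)\le M$. Write $\zeta_j=\gamma_j\omega_j$ with $\gamma_j^M=1$, $\omega_j=e^{i\alpha_j}$, and $|\alpha_j|\le\pi/M$. Put $S(Z)=1+Z+\dots+Z^{M-1}$ and

$$A(Z)=S(Z)\prod_{j=1}^sS(\omega_jZ)\,S(\bar\omega_jZ)=\sum_za_zZ^z .$$

The coefficients of $S(\omega_jZ)S(\bar\omega_jZ)$ have the form $\sin(l\alpha_j)/\sin\alpha_j$ with $1\le l\le M$, read as $l$ if $\alpha_j=0$. They are non-negative, and the constant coefficient is $1$. Thus $a_z\ge0$ for all $z$, and $a_z\ge1$ for $0\le z<M$. The degree of $A$ is $(2s+1)(M-1)<N$. It follows that

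$$P^*(x)=\sum_{z\equiv x\ (\mathrm{mod}\ M)}a_zP(z)$$

sign-represents $F$.

For every $M$-th root of unity $\gamma\ne1$, we have $A(\omega_j\gamma)=0$, because $S(\gamma)=0$. Therefore

$$\sum_{z\equiv x}a_z\zeta_j^z=\gamma_j^x\sum_{z\equiv x}a_z\omega_j^z=\frac{\gamma_j^x}{M}\sum_{\gamma^M=1}\gamma^{-x}A(\omega_j\gamma)=\frac{A(\omega_j)}{M}\,\gamma_j^x .$$

Hence $\mathrm{sp}(P^*)\le s$, a contradiction. ∎

The proof does not use $\zeta_j^N=1$. The lower bounds of this section therefore hold even for Fourier features with arbitrary real frequencies on the interval $\{0,\dots,N-1\}$.

### 4.2 A Polynomial Lower Bound

**Lemma 11** *Let $m\ge5$ and $2^b\ge|\Sigma|$. Let $p_1,\dots,p_{8b},p_1',\dots,p_{8b}'$ be primes in $[m^3,2m^3]$. Then there is a mask of strength $m^b$ with $G=\prod_l\mathbb{Z}_{p_l}$ and $U=\prod_l\mathbb{Z}_{p_l'}$ that never takes the value $\bot$.*

**Proof:** Let $C$ be the $b\times8b$ generator matrix of a code of distance at least $2b$, and let $\pi:\mathbb{F}_2^b\to\Sigma$ be surjective. Put $e_l=0$ if $\cos(2\pi u_lg_l/p_l)>0$, and $e_l=1$ otherwise. Define $\lambda(u,g)=\pi(Ce)$. The components $u_l$ of the key are independent and uniform in $\{1,\dots,m^3-1\}$.

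To sample from $\nu_{u,\sigma}$, fix $\tau\in\pi^{-1}(\sigma)$ and choose $e$ uniformly subject to $Ce=\tau$. Then choose the $g_l$ independently. Their probabilities are proportional to the positive part of $\cos(2\pi u_lg_l/p_l)$ if $e_l=0$, and to its negative part if $e_l=1$.

The cosine has mean zero on $\mathbb{Z}_{p_l}$, so the difference of these two distributions is a multiple of the cosine itself. Let $\chi$ be a character of $G$ with frequencies $\alpha_l\in\mathbb{Z}_{p_l}$. Its conditional mean given $e$ then depends only on the bits $e_l$ with $\alpha_l\equiv\pm u_l\pmod{p_l}$.

Any set of fewer than $2b$ bits of $e$ is uniformly distributed, whatever $\tau$ is, because it supports no non-zero vector in the row space of $C$. So the mean of $\chi$ can depend on $\sigma$ only if $\alpha_l\equiv\pm u_l$ for at least $2b$ indices. The probability of this event is at most

$$2^{8b}\left(\frac{2}{m^3-1}\right)^{2b}\le m^{-b}. \qquad ∎$$

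We arrive at the main result.

**Theorem 12** *For every sufficiently large $N$, there is a function $f:\mathbb{Z}_N\to\{-1,1\}$ with*

$$d_{orb}(f)\le2^{O(\sqrt{\log N\log\log N})}\qquad\text{and}\qquad d_{rot}(f)\ge N^{\Omega(1)} .$$

**Proof:** For large $m$, put

$$R=2^m,\qquad q=4R,\qquad r=m\lceil\log m\rceil,\qquad k=8r,\qquad\Delta=4^m,\qquad b=\lceil\log|\Sigma|\rceil .$$

Then $2m\le b=O(m)$ and $\Delta>k^2(R+1)\log q$. By the prime number theorem, we can choose distinct primes $q_1,\dots,q_k\in[2R,4R]$ and $16bm=O(m^2)$ distinct primes in $[m^3,2m^3]$. We use the latter for $m$ masks as in Lemma 11.

The group $X\times Y$ is cyclic. Its order satisfies

$$M\le(4R)^k(2m^3)^{16bm}\le m^{C_0m^2}$$

for an absolute constant $C_0$. Theorem 9 gives

$$d_{rot}(F)\ge\min\{m^{\delta bm},2^{mr}\}\ge m^{2\delta m^2},\qquad d_{orb}(F)\le4^k\,m\,(2m^3)^{16b}=2^{O(m\log m)} .$$

Given $N$, take the largest $m$ with $3m^{2C_0m^2}\le N$. Then $m^2\log m=\Theta(\log N)$ and $m\log m=O(\sqrt{\log N\log\log N})$. Lemma 10 completes the proof. ∎

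For this function, no argument that uses only the representability of its translates can prove a dimension bound above $N^{o(1)}$.

### 4.3 Orbits of Polylogarithmic Dimension

So far, the unrestricted arrangement has used real exponentials only to evaluate $c(x)$ and to handle the wrap-around in $\mathbb{Z}_N$. It can also use them for the weights $W^j$.

**Theorem 13** *For every sufficiently large $N$, there is a function $f:\mathbb{Z}_N\to\{-1,1\}$ with*

$$d_{orb}(f)\le(\log N)^{O(1)}\qquad\text{and}\qquad d_{rot}(f)\ge2^{\Omega(\sqrt{\log N})}.$$

**Proof:** For large $m$, put $R=2^m$, $q=4R$, $\Delta=4^m$, $r=\lceil\log(m+1)\rceil$, and $k=8r$. Let $\theta=2^{6\kappa}$ and $L=\max\{\Delta,V\}$.

*The masks.* The group $U$ has prime order in $[m^3,2m^3]$. The group $G$ is a product of $\theta$ *registers*, numbered $0,\dots,\theta-1$. Each register is a product of three groups of prime order. The first one, of order in $[m^3,2m^3]$, holds a colour. The other two, of orders in $[4L,8L]$, hold a level and a value. Distinct letters have distinct triples of residues.

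Put $\lambda(u,g)=\sigma$ if $u<\theta$ and register $u$ holds the residues of the letter $\sigma$. In all other cases, put $\lambda(u,g)=\bot$. The key is uniform in $\{0,\dots,\theta-1\}$. Under $\nu_{u,\sigma}$, register $u$ holds $\sigma$, and the other registers are uniform and independent. The mean of a character depends on $\sigma$ only if the character is non-trivial on register $u$ and trivial on all others. This is true for at most one key, so the strength is $\theta$.

Choose all primes distinct, including $q_1,\dots,q_k\in[2R,4R]$. Then $X\times Y$ is cyclic of order $2^{O(m^2)}$, and Theorem 9 gives $d_{rot}(F)\ge2^m$. Since $4^k=m^{O(1)}$, it remains to prove $d_{orb}(F_c)=m^{O(1)}$. The theorem then follows from Lemma 10 with $m=\Theta(\sqrt{\log N})$.

*Integer differences.* Let $p\ge4L$ and $a,a'\in\mathbb{Z}_p$. Let $\tilde a'$ be the integer representative of $a'$ in $[-p/4,3p/4)$ if $a<p/2$, and in $[p/4,5p/4)$ otherwise. Put $\ell(a,a')=a-\tilde a'$. This integer is congruent to $a-a'$. If $a-a'$ has a representative in $[-L,L]$, then $\ell(a,a')$ is that representative.

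On each half of the rows, $\ell$ is a function of $a$ minus a function of $a'$. Hence the matrix $\ell$ has rank at most $4$, and the matrix with entries $\rho^{\ell(a,a')}$ has rank at most $2$ for every $\rho>0$.

*The arrangement.* We now consider matrices indexed by $z,z'\in Y$. Products and powers are taken entrywise, and $[\cdot]$ denotes an indicator. Let $u_i$ be the key of $z-z'$ in mask $i$, and let $c_{il}$ be the colour component of its register $l$. Let $j_{il}$ and $v_{il}$ be the integer differences $\ell$ for the level and value components of this register. Put

$$B=1+\sum_{i,l}[u_i=l]\,[c_{il}=c]\,W^{j_{il}}v_{il},$$

$$E_\rho=\sum_i\rho\,[u_i\ge\theta]+\sum_{i,l}[u_i=l]\Big(\rho\,[c_{il}>m]+\rho^{\frac12-j_{il}}+\rho^{j_{il}-\Delta-\frac12}+\rho^{v_{il}-V-\frac12}+\rho^{-v_{il}-V-\frac12}\Big).$$

If $\lambda(z-z')\in\Sigma^m$, then the entry of $B$ is $H_c(\lambda(z-z'))$, and the entry of $E_\rho$ tends to $0$ as $\rho\to\infty$. Otherwise, one of the non-negative terms of $E_\rho$ tends to infinity. For large $\rho$, the matrix $B+E_\rho$ therefore realizes $(F_c(z-z'))$.

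Each indicator has rank at most $2m^3$, and rank is submultiplicative under entrywise products. There are $O(m)$ terms, each with at most two indicators, so the rank is $O(m^7)$. ∎

## 5 Vector Spaces and Reflection-invariant Kernels

Over a finite field, a simpler mask is available.

**Lemma 14** *Let $\mathbb{F}$ be a finite field with $|\mathbb{F}|\ge|\Sigma|$. There is a mask of strength $|\mathbb{F}|$ with $U=\mathbb{F}$ and $G=\mathbb{F}^2$ that never takes the value $\bot$.*

**Proof:** Let $\pi:\mathbb{F}\to\Sigma$ be surjective, and put $\lambda(u,g)=\pi(g_0+ug_1)$. The key is uniform. The distribution $\nu_{u,\sigma}$ is uniform on a line $g_0+ug_1=\tau$ with $\pi(\tau)=\sigma$.

Every character of $G$ has the form $\psi(\alpha_0g_0+\alpha_1g_1)$, where $\psi$ is a fixed non-trivial additive character of $\mathbb{F}$. Its mean on the line is $\psi(\alpha_0\tau)$ if $\alpha_1=u\alpha_0$, and zero otherwise. It depends on $\tau$ only if $\alpha_0\ne0$ and $u=\alpha_1/\alpha_0$. ∎

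**Theorem 15** *Fix a prime $p\ge5$. For all large $n$, there is a function $f:\mathbb{F}_p^n\to\{-1,1\}$ with $d_{orb}(f)\le2^{n+o(n)}$ and $d_{rot}(f)\ge p^{\Omega(n)}$. The constant in the lower bound does not depend on $p$.*

**Proof:** Put $q_i=q=p$, $R=(p-1)/2$, $r=\lfloor n/16\rfloor$, $\Delta=n^3$, and $b=\lfloor\sqrt n\rfloor$. Let $m=\lfloor c_0\sqrt n\rfloor$, where the absolute constant $c_0\le1/6$ is so small that $|\Sigma|\le2^b$ for large $n$. Use Lemma 14 with the field of order $p^b$.

The space $X\times Y$ has dimension $8r+3bm\le n$ over $\mathbb{F}_p$. We pad it with dummy coordinates, which changes neither parameter. Since $R\ge p^{1/3}$, Theorem 9 gives

$$d_{rot}(f)\ge\min\{p^{\delta bm},p^{r/3}\}\qquad\text{and}\qquad d_{orb}(f)\le2^n\,m\,p^{3b}. \qquad ∎$$

In characteristic two, the arcs of Section 3.2 are not available. Lemmas 4 and 8 still apply, and they yield a margin bound.

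**Theorem 16** *There is a constant $C_1$ with the following property. Let $m\ge3\kappa$, $b\ge C_1m$, and $n=3bm$. Then there is a Boolean function $f$ on $n$ variables such that:*

1. *some reflection-invariant kernel of dimension at most $m8^b$ represents $f$;*
2. *no reflection-invariant kernel of dimension less than $2^{\delta n/3}$ represents $f$ with margin greater than $2^{-2^{\lfloor b/2\rfloor}}$.*

**Proof:** Put $\Delta=2^{\lfloor b/2\rfloor}$. If $C_1$ is large enough, then $|\Sigma|\le2^b$ and $b\ge1/\delta$. Use Lemma 14 with the field of order $2^b$, so that $Y\cong\mathbb{Z}_2^n$. Let $f=h_0\circ\lambda$. The function $H_0\circ\lambda$ has sparsity at most $m8^b$, which proves the first statement.

Let $P$ be a decision function that sign-represents $f$ and comes from a reflection-invariant kernel of dimension less than $2^{\delta n/3}=(2^b)^{\delta m}$. Apply Lemma 8 with trivial $X$. Each value of $\bar P$ is an average of values of $P$ that have the same sign. Lemma 4 therefore gives

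$$\min|P|\le\min|\bar P|\le2^{-\Delta}\max|\bar P|\le2^{-\Delta}\max|P| .$$

The margin bound follows from Lemma 1. ∎

For $b=\Theta(m)$, the function has a representation of dimension $2^{O(\sqrt n)}$, yet its margin stays below $2^{-2^{\Omega(\sqrt n)}}$ up to dimension $2^{\Omega(n)}$.

Both thresholds have the best possible form. The identity kernel has dimension $2^n$ and achieves margin $2^{-n/2}$ for every function. In dimension $d=d_{rot}(f)$, margin $d^{-O(d)}$ is always attainable, because a threshold function of $d$ Boolean inputs has integer weights of size $d^{O(d)}$ [12].

## 6 Open Problems

Theorem 12 has a polynomial lower bound, and Theorem 13 has a polylogarithmic upper bound. We have not achieved both for the same function. Up to factors of $\log\log N$, both examples satisfy $\log d_{rot}\gtrsim\sqrt{\log N}\cdot\log d_{orb}$. Is there a matching upper bound for all functions on $\mathbb{Z}_N$?

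The exponent in Theorem 12 is small, and we have not tried to optimize it. Can $d_{rot}(f)$ be $N^{1-o(1)}$ while $d_{orb}(f)=N^{o(1)}$?

Finally, Theorem 15 gives a gap only when $p$ is large. We do not know whether a Boolean function can satisfy $d_{orb}(f)=2^{o(n)}$ and $d_{rot}(f)=2^{\Omega(n)}$.
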